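# The Nash Product in the Multi-Secretary Problem: A Threshold at $n\ln n$ Seats

Claude

*Autonomous unpublished manuscript*

A board of $n$ voters with nonnegative additive utilities hires at most $k$ candidates, who arrive in uniformly random order. Papasotiropoulos and Pishbin gave a constant-competitive rule for a logarithmic form of Nash welfare and left the product form open. We study the best competitive ratio $\rho(n,k)$ for the expected geometric mean of the utilities. Rules may be randomized, and running time, the number of candidates and the range of utilities are unrestricted. For every fixed $k\ge2$, the ratio is $\Theta(2^{-n})$. For $k\ge n$ it equals, within a factor $ek^{3/2}$, the probability that $k$ random coupons contain all $n$ types. As $n\to\infty$, it tends to zero for $2\le k\le n\ln n$, equals $1-\frac{n\ln n}{k}+o(1)$ for $n\ln n\le k\le\frac{e}{e-1}n\ln n$, and is at least $1/e-o(1)$ for all larger $k$.

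## 1 Introduction

A single employer who fills $k$ positions from a randomly ordered stream loses little by deciding on the spot: a $1-O(1/\sqrt k)$ fraction of the optimal utility is attainable [Kleinberg, 2005]. A hiring board must also balance the interests of its members. A standard way to do so is to maximize the product of their utilities. Under this objective, the worth of a candidate may depend entirely on who comes later.

**Example 1.** *A board of four members has two positions to fill and interviews the following candidates in order.*

| | $c_1$ | $c_2$ | $c_3$ | $c_4$ |
|---|---|---|---|---|
| Algebra | 1 | 1 | 1 | 0 |
| Analysis | 1 | 0 | 0 | 1 |
| Geometry | 0 | 1 | 0 | 0 |
| Statistics | 0 | 0 | 1 | 1 |

*Only the pair $\{c_2,c_4\}$ has a positive product. Yet nothing distinguishes $c_2$ from $c_1$ and $c_3$ until $c_4$ appears.*

Papasotiropoulos and Pishbin [2025] introduced this model with cardinal ballots, extending the approval model of Do et al. [2022]. Their Online Nash Rule obtains in expectation a $\frac{1-1/e}{7}$ fraction of the maximum of $\Pi(W)=\sum_i\log(1+u_i(W))$. It applies the submodular secretary algorithm of Bateni et al. [2013]. The results of Abdi et al. [2026] on monotone submodular objectives raise this constant to $1/e$ for every $k$, and to $1-1/e$ as $k\to\infty$.

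These guarantees concern a logarithm, and they allow a voter to receive nothing. For instance, $\Pi$ prefers the utility vector $(0,9)$ to $(1,1)$. Papasotiropoulos and Pishbin propose the product itself as a direction for further study. We ask how far their constant guarantee extends to it.

Related work treats other models. Garg et al. [2021] study the offline problem, mainly for $k\ge n$. Banerjee et al. [2022] consider divisible public goods in adversarial order. There, with $m$ goods and no predictions, even one voter loses a factor $\Omega(m/k)$. Dütting et al. [2026] study Nash welfare when the agents themselves arrive and share a divisible resource. In optimal stopping, Gilbert and Mosteller [1966] use several choices to catch one best candidate, and Correa et al. [2021] make one choice on behalf of several groups. Our problem leads to catching the best candidates of $n$ voters at once with a shared supply of choices.

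**Contributions.** Let $\mathrm{Cov}(n,k)$ be the probability that $k$ independent uniform draws from $n$ types contain every type. Put $\theta=\max\{0,\,1-\frac{n\ln n}{k}\}$. We prove the following bounds on $\rho(n,k)$.

| Seats | Achievable | Cannot be exceeded |
|---|---|---|
| $2\le k\le n$ | $2^{-n}/(k^216^k)$ | $8\cdot2^{-n}$ |
| $k\ge n$ | $\mathrm{Cov}(n,k)/(ek^{3/2})$ | $\mathrm{Cov}(n,k)$ |
| $\theta\le1/e$, $n\to\infty$ | $\theta-o(1)$ | $\theta+o(1)$ |
| $\theta>1/e$, $n\to\infty$ | $e^{-1/(e\theta)}-o(1)$ | $\theta+o(1)$ |

So, for $k\ge2$ and $n\to\infty$, a constant guarantee is possible exactly when $k\ge(1+\Omega(1))\,n\ln n$.

The base $2$ in the first row does not depend on $k$. Guessing which voters share each seat would succeed with probability about $k^{-n}$. We avoid this loss by counting partial solutions in a sample.

## 2 Preliminaries

An *election* $E=(C,V,k,\{u_i\}_{i\in V})$ has $m$ candidates, $n$ voters and a committee size $k$ with $2\le k<m$. Utilities are nonnegative and additive. A committee $W\subseteq C$ is *feasible* if $|W|\le k$. We write
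$$\mathrm{NSW}(W)=\Big(\prod_{i\in V}u_i(W)\Big)^{1/n},\qquad \mathrm{OPT}=\max_{|W|\le k}\mathrm{NSW}(W).$$
The *ratio* of $W$ is $\mathrm{NSW}(W)/\mathrm{OPT}$, or $1$ if $\mathrm{OPT}=0$.

An *online rule* knows $n$, $k$ and $m$ and may be randomized. It sees the candidates' utility vectors in uniformly random order, and it irrevocably hires or rejects each candidate on arrival. We define $\rho(n,k)$ as the supremum over rules of the infimum over elections of the expected ratio.

Our rules break ties with independent random labels attached to the candidates, and our analyses condition on these labels. Thus $C$ has a fixed order that is independent of the arrival order, and each voter has a strict ranking. Her first candidate is her *favorite*. If $W$ contains the favorite of $i$, then $u_i(W)\ge u_i(W')/k$ for every feasible $W'$.

### 2.1 Arrival Times

For a *timed rule*, candidates arrive at independent uniform times in $[0,1]$. The rule observes these times but is not told $m$. An online rule can run a timed rule by drawing and sorting $m$ uniform times. The converse holds in the following sense.

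**Lemma 1.** *If every timed rule has expected ratio at most $x$ on some random election with finitely many candidates, then $\rho(n,k)\le x$.*

*Proof.* Take an online rule with guarantee $\rho'$, and fix a large $m$. When a candidate arrives at time $t$, present it to the rule in position $\lceil mt\rceil$. Fill the skipped positions with dummies of utility zero, and stop if two candidates need the same position.

With at most $N$ real candidates, such a collision has probability at most $N^2/m$. Conditional on no collision, the padded election is uniformly ordered. Padding does not change $\mathrm{OPT}$, so $x\ge\rho'(1-N^2/m)\Pr[|C|\le N]$. Let $m\to\infty$ and then $N\to\infty$. ∎

### 2.2 Coupons and Chains

Let $Z_{n,b}$ be the number of types missing from $b$ independent uniform draws from $n$ types. Its mean is $n(1-1/n)^b$. The events that two given types are missing are negatively correlated, so its variance is at most its mean. We have $\mathrm{Cov}(n,k)=\Pr[Z_{n,k}=0]$ and $\mathrm{Cov}(n,n)=n!/n^n$.

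In the *coupon game*, a player sees a known number of independent uniform draws, one at a time, and may accept at most $b$ of them. A type is *open* if it has not appeared or if its latest occurrence was rejected.

**Lemma 2.** *Under any strategy, the game ends with at most $f$ open types with probability at most $\Pr[Z_{n,b}\le f]$.*

*Proof.* Let $J_{r,b}(d)$ be the optimal probability with $r$ draws to come, $b$ acceptances left and $d$ open types. When a draw is revealed, the number of open types other than the drawn one is $d-1$ with probability $d/n$, and $d$ otherwise. Rejecting the draw adds one to this number. Define
$$(\mathsf R\psi)(d)=\tfrac dn\,\psi(d-1)+\big(1-\tfrac dn\big)\psi(d),\qquad(\mathsf S\psi)(d)=\psi(d+1).$$
Then $J_{r,b}=\mathsf R\max\{J_{r-1,b-1},\,\mathsf SJ_{r-1,b}\}$, where the first option is absent if $b=0$. By induction, all these functions are nonincreasing in $d$.

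We show by induction on $r$ that rejecting is optimal whenever $b<r$. This is clear for $b=0$. Otherwise put $\psi=J_{r-2,b-1}$. We have $J_{r-1,b}\ge\mathsf R\psi$, and the induction hypothesis gives $J_{r-1,b-1}=\mathsf{RS}\psi$. For $0\le d<n$, therefore,
$$(\mathsf SJ_{r-1,b}-J_{r-1,b-1})(d)\ \ge\ (\mathsf{SR}\psi-\mathsf{RS}\psi)(d)=\frac{\psi(d)-\psi(d+1)}{n}\ \ge\ 0 .$$
So some optimal strategy rejects everything before the last $b$ draws. Every type missing from those draws is open at the end. ∎

We now embed this game in an election. Fix $\eta\in(0,1)$ and $\Lambda\ge2$. A *chain* for voter $i$ consists of $L$ candidates, where $\Pr[L=j]=\eta(1-\eta)^j$ for $j\ge0$. They are worth $\Lambda,\Lambda^2,\dots,\Lambda^L$ to $i$ and nothing to the other voters. We call the exponents *levels*.

The most valuable candidate of a chain is its *top*. The others together are worth at most $1/(\Lambda-1)$ times the top. A *record* is a candidate who beats all earlier arrivals of the same chain, so the top is the last record. A voter is *missed* if her chain is empty or her top is not hired.

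It is known that a geometric number of arrivals has a Poisson process of records [Bruss and Rogers, 1991]. We need a version in which the values are visible too.

**Lemma 3.** *The timed arrivals of $n$ independent chains can be generated from a random object $\omega$ and an independent sequence $Y_1,Y_2,\dots$ of independent uniform voters, so that:*

1. *$\omega$ determines the record times $\tau_1<\tau_2<\cdots$, which form a finite Poisson process of intensity at most $n/t$;*
2. *the record at time $\tau_s$ belongs to voter $Y_s$;*
3. *all arrivals up to time $t$ are determined by $\omega$ and the $Y_s$ with $\tau_s\le t$.*

*Consequently, a timed rule that hires at most $b$ candidates misses at most $f$ voters with probability at most $\Pr[Z_{n,b}\le f]$.*

*Proof.* Put $q(t)=(1-\eta)(1-t)$. To generate one chain, draw record times with intensity $(1-\eta)/(1-q(t))$. This intensity is at most $1/t$, and its integral over $[0,1]$ is $\ln(1/\eta)$. Start at level $0$. At a record time $t$, raise the level by $g+1$ with probability $(1-q(t))q(t)^g$. Give the $g$ skipped levels independent uniform arrival times in $(t,1)$.

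Each length $L$ and list of $L$ distinct arrival times arises in exactly one way. Its density is
$$\eta\prod_{\text{records}}\frac{1-\eta}{1-q(t)}\cdot\frac{(1-q(t))\,q(t)^g}{(1-t)^g}=\eta\prod_{\text{records}}(1-\eta)^{g+1}=\eta(1-\eta)^L,$$
which is the required law.

The union of $n$ such record processes is a Poisson process with independent uniform marks $Y_s$. Let $\omega$ consist of its points, together with the jump and the later arrival times drawn at each point. Properties 1–3 follow.

Given $\omega$ and the rule's coins, the decisions on records form a strategy in the coupon game. The missed voters are exactly the types that are open at the end, so Lemma 2 applies. ∎

## 3 Nash Selection with Few Seats

### 3.1 An Exponential Impossibility

Our first construction extends Example 1 to all ways of splitting a group of voters in two. Chains occupy the remaining seats.

**Theorem 1.** *For $2\le k\le n$, we have $\rho(n,k)\le8\cdot2^{-n}$.*

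*Proof.* Give $k-2$ voters independent chains. Let $B$ be the set of the other $d=n-k+2$ voters. There are $N=2^{d-1}-1$ *splits* of $B$ into two nonempty sides. For a side $A$, the candidate $c_A$ is worth $\Lambda^{1/|A|}$ to each member of $A$ and nothing to anyone else.

Choose one *special* split uniformly and include the candidates of both its sides. For every other split, include the candidate of one uniformly chosen side. Call these $N+1$ candidates the *block*.

Suppose that no chain is empty. A feasible committee with a positive product has one member from each chain and two block members $c_A,c_{A'}$ with $A\cup A'=B$. The special pair gives the voters of $B$ a product of $\Lambda^2$. In any other such pair, $A$ and $A'$ overlap, and the product is at most $2^d\Lambda^{2-1/d}$.

Say that the rule *succeeds* if it hires the special pair and all tops. As $\Lambda\to\infty$, the ratio of every other committee tends to zero uniformly. An empty chain has probability at most $n\eta$. By Lemma 1, it suffices to bound the probability of success for all $\Lambda$ and $\eta$. Success requires winning two games.

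*The block game* is won if the first block candidate hired is the earlier of the two special ones. Generate the order of the block as follows. First list the $N$ splits in random order, each with a random side. Then independently choose a uniform pair $p<p'$ from $\{1,\dots,N+1\}$, and insert the complement of the $p$-th entry in position $p'$.

Let $j$ be the position of the first hire that a deterministic strategy would make on the list before the insertion. The two lists agree up to position $p$, so winning requires $j=p$. Since $p$ is independent of $j$, the probability of winning is at most
$$\frac{N}{\binom{N+1}{2}}=\frac2{N+1}=2^{k-n}.$$

*The chain game* is won if all $k-2$ tops are hired using $k-2$ hires. By Lemma 3, its winning probability is at most $h!/h^h\le2^{1-h}$, where $h=k-2$. For $h=0$ we read $h!/h^h$ as $1$.

To combine the bounds, condition on $\omega$, on the rule's coins and on the set of arrival times of the block. The two games now reveal independent sequences in a fixed interleaving. For each game, consider the optimal probability of winning it given its own history. Revealing an entry preserves this value in conditional expectation, a decision cannot increase it, and neither step changes the value of the other game. So the product of the two values is a supermartingale. Success therefore has probability at most $2^{k-n}\cdot2^{3-k}$. ∎

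### 3.2 The Online Counting Rule

We match Theorem 1 for fixed $k$ by a general method. A *hereditary system* assigns to every $X\subseteq C$ a nonempty family $\mathcal F(X)$ of subsets of $X$, each of size at most $k$. The family must be computable from the candidates in $X$ alone, and it must satisfy
$$F\in\mathcal F(X)\ \text{ and }\ Y\subseteq X\quad\Longrightarrow\quad F\cap Y\in\mathcal F(Y).\tag{1}$$

For disjoint sets $R$ and $H$, let $w_R(H)$ be the number of members of $\mathcal F(R\cup H)$ that contain $H$. We write $H+c$ for $H\cup\{c\}$ and $R-c$ for $R\setminus\{c\}$.

The *Online Counting Rule* rejects the set $R$ of candidates who arrive by time $1/2$. Afterwards, if $H$ is the set hired so far, it hires an arriving candidate $c$ with probability
$$q_R(H,c)=\frac{w_R(H+c)}{w_R(H)+w_R(H+c)}.$$
The rule maintains $w_R(H)>0$, so its outcome is feasible.

Choosing by ratios of counts is the idea behind self-reducible sampling [Jerrum et al., 1986]. We control mistaken hires by a sampling argument in the style of Clarkson and Shor [1989].

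**Lemma 4.** *Suppose that $|\mathcal F(X)|\le N$ for all $X$. For every $T\in\mathcal F(C)$, the Online Counting Rule returns $T$ with probability at least $16^{-k}/N$.*

*Proof.* With probability at least $2^{-k}$, all of $T$ arrives after time $1/2$. Condition on this event and on the arrival times of $T$. Let $H_0=\emptyset,H_1,\dots,H_{|T|}=T$ be the prefixes of $T$ in order of arrival. The sample $R$ is now a uniform subset of $C'=C\setminus T$. By (1), $w_R(H_s)\ge1$ for all $s$ and all $R\subseteq C'$.

By (1) again, deleting $c$ maps the sets counted by $w_R(H+c)$ injectively to sets counted by $w_R(H)$. Hence $w_R(H+c)\le w_R(H)$, and
$$\frac{w_R(H+c)}{2w_R(H)}\le q_R(H,c)\le\frac12 .$$

Given all arrival times, the probability of returning $T$ is a product of hiring and rejection probabilities. The lower bounds on the hiring probabilities telescope, giving at least $2^{-k}w_R(T)/w_R(\emptyset)\ge2^{-k}/N$. Since $1-q\ge4^{-q}$ on $[0,\frac12]$, the rejection probabilities multiply to at least $4^{-\Xi}$, where
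$$\Xi=\sum_{c\in C'\setminus R}q_R(H(c),c)$$
and $H(c)$ is the part of $T$ that arrives before $c$.

We claim that $\mathbb E\,\Xi\le k$. Fix a prefix $H=H_s$. For $c\in R$, let $a_c$ be the number of sets counted by $w_R(H)$ that contain $c$. Then $w_{R-c}(H+c)=a_c$, and (1) gives $w_{R-c}(H)\ge w_R(H)-a_c$. All subsets of $C'$ are equally likely, so
$$\mathbb E\sum_{c\in C'\setminus R}q_R(H,c)=\mathbb E\sum_{c\in R}q_{R-c}(H,c)\le\mathbb E\,\frac{\sum_{c\in R}a_c}{w_R(H)}\le k .$$
Given $R$, the law of $H(c)$ for $c\in C'\setminus R$ depends on neither $c$ nor $R$. Averaging over the prefixes proves the claim.

By Jensen's inequality, $\mathbb E\,4^{-\Xi}\ge4^{-k}$. The total probability is at least $2^{-k}\cdot(2^{-k}/N)\cdot4^{-k}$. ∎

**Theorem 2.** *For all $n$ and $k$, we have $\rho(n,k)\ge2^{-n}/(k^216^k)$.*

*Proof.* Fix $X\subseteq C$, $U\subseteq V$ and $0\le j\le k$. Consider the maps $\sigma:U\to X$ that take at most $j$ distinct values and satisfy $\prod_{i\in U}u_i(\sigma(i))>0$. If there are any, call the one with the largest product *optimal for $(X,U,j)$*. Ties are broken lexicographically, voter by voter, using the fixed order on $C$.

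Let $\mathcal F(X)$ be the family of images of the optimal maps. Then $|\mathcal F(X)|\le1+k(2^n-1)\le k2^n$.

To verify (1), let $\sigma$ be optimal for $(X,U,j)$ with image $F$, and let $Y\subseteq X$. Put $U'=\sigma^{-1}(Y)$. We claim that the restriction of $\sigma$ to $U'$ is optimal for $(Y,U',|F\cap Y|)$. Otherwise, replace it by the optimal map. The resulting map on $U$ takes at most $|F\cap Y|+|F\setminus Y|\le j$ values. It either has a larger product than $\sigma$, or has the same product and is lexicographically earlier. This contradiction shows that $F\cap Y\in\mathcal F(Y)$.

Assume that $\mathrm{OPT}>0$, and let $T$ be the image of the optimal map for $(C,V,k)$. Sending each voter to her best member of an optimal committee shows that $\mathrm{NSW}(T)\ge\mathrm{OPT}/k$. Lemma 4 completes the proof. ∎

Theorems 1 and 2 give $\rho(n,k)=\Theta(2^{-n})$ for fixed $k\ge2$. They also give $\rho(n,k)=2^{-(1+o(1))n}$ whenever $2\le k=o(n)$.

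## 4 Nash Selection with Many Seats

When $k\ge n$, an offline rule can hire every voter's favorite. An online rule must also spend seats on candidates who only look like favorites when they arrive.

### 4.1 The Coupon Collector and the Leader Rule

**Theorem 3.** *For $k\ge n$, we have $\rho(n,k)\le\mathrm{Cov}(n,k)$.*

*Proof.* Give every voter an independent chain. If no chain is empty, the tops form a feasible committee. Any committee gives each voter at most twice the value of her top, and gives a missed voter at most $1/(\Lambda-1)$ times that value. By Lemma 3, every timed rule has expected ratio at most
$$\mathrm{Cov}(n,k)+n\eta+2(\Lambda-1)^{-1/n}.$$
Apply Lemma 1, and let $\eta\to0$ and $\Lambda\to\infty$. ∎

A *leader* is a candidate whom some voter ranks first among those who have arrived. The *Leader Rule* with parameter $\lambda$ nominates every candidate who arrives after time $e^{-\lambda}$ and is a leader on arrival. It hires its nominees while seats remain. The next lemma holds however the voters' rankings are related.

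**Lemma 5.** *The arrivals can be coupled with independent Poisson variables $N_1,\dots,N_n$ of mean $\lambda$ so that there are at most $\sum_jN_j$ nominees, and all favorites are nominated whenever every $N_j$ is positive.*

*Proof.* Run time backwards on the scale $s=\ln(1/t)$. Candidates then disappear after independent exponential lifetimes of rate one. There are at most $n$ leaders at any moment, and a leader remains one until it disappears. The initial leaders are the favorites. The nominees are the candidates who disappear as leaders before $s=\lambda$.

Take $n$ slots with independent Poisson clocks of rate one. Place each candidate in a free slot when it becomes a leader, and remove it at the next ring of that slot. Candidates who are not leaders use their own independent clocks. By memorylessness, this process has the correct law.

Let $N_j$ count the rings of slot $j$ before $\lambda$. Each nominee uses one ring. If every slot rings, then every initial leader disappears before $\lambda$. ∎

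**Theorem 4.** *For $k\ge n$, the Leader Rule with $\lambda=k/n$ has expected ratio at least $\mathrm{Cov}(n,k)/(ek^{3/2})$.*

*Proof.* The event $\sum_jN_j=k$ has probability $e^{-k}k^k/k!\ge1/(e\sqrt k)$. Conditional on it, the $k$ rings fall independently and uniformly into the slots. So every slot rings with conditional probability $\mathrm{Cov}(n,k)$. In that case all favorites are hired, and the ratio is at least $1/k$. ∎

### 4.2 The Cost of Securing the Favorites

The probability $\mathrm{Cov}(n,k)$ rises from $0$ to $1$ around $k=n\ln n$ [Erdős and Rényi, 1961]. The ratio $\rho$ rises more slowly, because almost all the seats spent on securing the favorites can turn out to be worthless. From now on, *with high probability* means with probability $1-o(1)$.

**Theorem 5.** *As $n\to\infty$, we have $\rho(n,k)\le\theta+o(1)$, uniformly in $k\ge2$.*

*Proof.* Fix $\delta\in(0,\frac12)$. We show that $\rho(n,k)\le\theta+4\delta+o(1)$. For $k\le\frac12n\ln n$ this follows from Theorems 1 and 3. For $k\ge\frac1\delta n\ln n$ it follows from $\rho\le1$. Assume that $k$ lies between these values, and set
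$$r=\lfloor k/n\rfloor,\qquad p=\frac1{\ln n},\qquad t_0=\frac1{\ln^2n},\qquad\eta=n^{-2},\qquad\Lambda=n^n+1 .$$

Give every voter $i$ an independent chain, of length $L_i$. Independently, each voter is *plain* with probability $p$ and *rich* otherwise. A rich voter $i$ also has $r$ *extra* candidates, each worth $\Lambda^{L_i+1}$ to her alone. With high probability no chain is empty and only $o(n)$ voters are plain. Fix a timed rule.

Let $D$ be the set of voters who have an extra candidate arriving before $t_0$. Since $\mathbb E|D|\le nrt_0=o(n)$, with high probability the number $n'=n-|D|$ satisfies $n'-1\ge(1-\delta/2)n$. Condition on such a set $D$, and on all candidates and arrival times of its voters.

The chains of the other $n'$ voters keep their original law. These voters are plain with probability at least $p$, independently of one another and of everything the rule sees before $t_0$.

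Let $h$ be the number of candidates from these $n'$ chains who are hired before $t_0$. Let $M$ be the set of voters outside $D$ whose top arrives before $t_0$ and is rejected. We claim that
$$\Pr\big[h\le(1-2\delta)\,n\ln n\ \text{ and }\ |M|\le\ln^2n\big]=o(1).\tag{2}$$

Consider an auxiliary rule for the $n'$ chains with $b=\lfloor(1-\delta)n\ln n\rfloor$ seats. It copies the given rule until $t_0$ and afterwards hires every record, as long as seats remain. The expected number of records after $t_0$ is at most $2n\ln\ln n$, so with high probability there are at most $\delta n\ln n$ of them. Up to probability $o(1)$, the event in (2) therefore implies that the auxiliary rule misses at most $\ln^2n$ voters.

By Lemma 3, this has probability at most $\Pr[Z_{n',b}\le\ln^2n]$. We have
$$\mathbb EZ_{n',b}\ge n'e^{-b/(n'-1)}\ge\tfrac12n^{\delta/2},$$
so Chebyshev's inequality proves (2).

If $|M|>\ln^2n$, then $M$ contains a plain voter except with conditional probability at most $(1-p)^{\ln^2n}\le1/n$. Hence, with high probability, either a plain voter's top is rejected or more than $(1-2\delta)n\ln n$ chain candidates are hired.

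Compare the outcome $W$ with the committee $W^\circ$ that consists of all extra candidates and the tops of the plain voters. It is feasible because $nr\le k$. Every voter has $u_i(W)\le2u_i(W^\circ)$. In the first case, the ratio of $W$ is therefore at most $2(\Lambda-1)^{-1/n}=2/n$.

In the second case, $W$ has at most $k-(1-2\delta)n\ln n\le(\theta+4\delta)k$ extra candidates. By the AM–GM inequality, its ratio is at most
$$\frac1n\sum_i\frac{u_i(W)}{u_i(W^\circ)}\le\frac{\#\{\text{plain voters}\}}{n}+\frac{(\theta+4\delta)k}{nr}+\frac1{\Lambda-1}=\theta+4\delta+o(1).$$
Lemma 1 completes the proof. ∎

### 4.3 The Insured Nash Rule

We now show that Theorem 5 is tight for $\theta\le1/e$. Define the continuous increasing function
$$g(\theta)=\begin{cases}\theta,&0\le\theta\le1/e,\\ e^{-1/(e\theta)},&1/e\le\theta\le1 .\end{cases}$$

Our rule first insures each voter by pursuing her best few candidates. It spends the other seats according to a fractional Nash optimum that ignores those candidates. Reserving part of a budget for individual guarantees also appears in Banerjee et al. [2022]. Re-solving a fractional problem at each step and rounding the newest coordinate is the method of Kesselheim et al. [2014].

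Let $k\ge n\ln n$ be large, and set
$$\ell=\ln k,\qquad\epsilon=\ell^{-1/10},\qquad K=\lceil\epsilon^{-5}\rceil,\qquad\beta=\theta-3\epsilon .$$
We assume that $\theta\ge4\epsilon$, since otherwise the theorem below is trivial. Let $c_t$ be the candidate in position $t$, and let $X_t=\{c_1,\dots,c_t\}$.

The *Insured Nash Rule* runs three procedures in parallel. It hires every candidate nominated by any of them while seats remain.

1. Nominate as the Leader Rule does with $\lambda=\ln n+\sqrt\ell$.
2. For $t>m/\ell^2$, nominate $c_t$ if some voter ranks it among her best $K$ in $X_t$.
3. For $t>\epsilon m$, let $v_i^t$ agree with $u_i$ on $X_t$, except that it is zero on the best $\lfloor(1-\epsilon)Kt/m\rfloor$ candidates of $i$ in $X_t$. Extend $v_i^t$ linearly to vectors. As a function of the set $X_t$, choose a vector $x^t$ that maximizes $\sum_{i:\,v_i^t\not\equiv0}\ln v_i^t(x)$ subject to $x\in[0,1]^{X_t}$ and $\sum_cx(c)\le\beta kt/m$. Nominate $c_t$ with probability $x^t(c_t)$.

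**Theorem 6.** *As $k\to\infty$, uniformly over $n$ with $n\ln n\le k$, the Insured Nash Rule has expected ratio at least $g(\theta)-o(1)$.*

*Proof.* Let $W^*$ be an optimal committee and assume that $\mathrm{OPT}>0$. Treating $n\ge\sqrt k$ and $n<\sqrt k$ separately shows that $n\le2k/\ell$. When we analyze Procedure 3, we reveal the candidates and its coins from position $m$ backwards. Given $X_t$ and everything later, $c_t$ is uniform in $X_t$.

*Step 1: the nominees fit.* By Lemma 5, Procedure 1 nominates all favorites except with probability at most $ne^{-\lambda}=o(1)$. Its number of nominees is dominated by a Poisson variable of mean $n\lambda\le n\ln n+2\epsilon^5k$.

Procedure 2 has at most $\sum_{t>m/\ell^2}nK/t\le nK(1+2\ln\ell)=o(\epsilon k)$ nominees in expectation. In Procedure 3, each position is nominated with conditional probability at most $\beta k/m$. Its number of nominees is thus dominated by a binomial variable of mean $\beta k$.

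With high probability, the three numbers are at most $n\ln n+\epsilon k$, $\epsilon k$ and $(\beta+\epsilon)k$, respectively. These bounds sum to $k$, so every nominee is hired.

*Step 2: a sampling estimate.* Let $a:C\to[0,Q/K]$ satisfy $a(C)\le Q$. We claim that, except with probability $o(1/\ell)$,
$$\Big|a(X_t)-\frac tm\,a(C)\Big|\le\epsilon\,\frac tm\,Q\qquad\text{for all }t>\epsilon m.\tag{3}$$

Bernstein's inequality holds for sampling without replacement [Hoeffding, 1963]. So for fixed $t$, the deviation exceeds $\epsilon^2Q/2$ with probability at most $2e^{-\Omega(\epsilon^4K)}=2e^{-\Omega(1/\epsilon)}$. Take a union bound over $O(\epsilon^{-2})$ positions from $0$ to $m$ with gaps at most $\epsilon^2m/2$. Since $a(X_t)$ is monotone in $t$, the deviation is then at most $\epsilon^2Q$ for every $t$. This gives (3).

Apply (3) to the indicator of $W^*$ with $Q=k$. With high probability, the vector
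$$y^t=\frac{\beta}{1+\epsilon}\,\mathbf 1_{W^*\cap X_t}$$
is feasible in Procedure 3 for every $t>\epsilon m$.

*Step 3: almost all voters are good.* Let $T_i$ be the set of the best $K$ candidates of voter $i$, and let $T_i'$ be the set of her best $\lfloor(1-2\epsilon)K\rfloor$. Put
$$P_i=u_i(T_i),\qquad Q_i=u_i(W^*\cup T_i),\qquad D_i=\max\{0,\ u_i(W^*\setminus T_i)-\epsilon Q_i\}.$$
Then $u_i(T'_i)\ge(1-3\epsilon)P_i$, and
$$(1-\epsilon)\,u_i(W^*)\le(1-\epsilon)Q_i\le P_i+D_i.\tag{4}$$

Let $G_i$ be the sum of $v_i^t(c_t)$ over the positions nominated by Procedure 3. The sum of the conditional expectations of its terms is $A_i=\sum_{t>\epsilon m}v_i^t(x^t)/t$. Call voter $i$ *good* if all of the following hold:

- (a) Procedure 2 nominates all of $T_i$.
- (b) For all $t>\epsilon m$, the function $v_i^t$ equals $u_i$ on $X_t\setminus T_i$ and vanishes on $X_t\cap T_i'$.
- (c) For all $t>\epsilon m$, we have $u_i\big((W^*\setminus T_i)\cap X_t\big)\ge\frac tmD_i$.
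- (d) $G_i\ge(1-\epsilon)A_i-\epsilon P_i$.

Each condition fails with probability $o(1/\ell)$. For (a), the failure probability is at most $K/\ell^2$.

For (b), apply (3) with $Q=K$ to the indicators of $T_i$ and $T_i'$. This gives $|T_i'\cap X_t|\le(1-\epsilon)Kt/m\le|T_i\cap X_t|$, which implies (b).

For (c), apply (3) with $Q=Q_i$ to $u_i\cdot\mathbf 1_{W^*\setminus T_i}$. The values of this function are at most $P_i/K\le Q_i/K$, as required.

For (d), a candidate with $v_i^t(c)>0$ has rank at least $\epsilon K/2$ in the ranking of $i$. So every term of $G_i$ is at most $2P_i/(\epsilon K)\le\mu$, where $\mu=2\epsilon^4P_i$. Apply the inequality $e^{-\epsilon z}\le1-\epsilon(1-\epsilon)z$, valid on $[0,1]$, at each backward step. This yields
$$\mathbb E\exp\Big(\frac\epsilon\mu\big((1-\epsilon)A_i-G_i\big)\Big)\le1 .$$
By Markov's inequality, (d) fails with probability at most $e^{-\epsilon^2P_i/\mu}=e^{-1/(2\epsilon^2)}$.

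By Markov's inequality again, with high probability all but $o(n/\ell)$ voters are good.

*Step 4: the product.* Assume the high-probability events of Steps 1–3, and let $W$ be the outcome. For a good voter, (a), (b) and (d) give
$$u_i(W)\ge u_i(T_i')+G_i\ge(1-4\epsilon)(P_i+A_i).\tag{5}$$

Let $I$ be the set of good voters with $D_i>0$, and put $a_{it}=\frac mt\,v_i^t(x^t)$. The first-order optimality condition for $x^t$ gives
$$\sum_{i:\,v_i^t\not\equiv0}\frac{v_i^t(y^t)}{v_i^t(x^t)}\le n .$$
By (b) and (c), it follows that $\sum_{i\in I}D_i/a_{it}\le(1+\epsilon)n/\beta$ for every $t>\epsilon m$.

Set $z_i=D_i/A_i$ for $i\in I$, and $z_i=0$ for all other voters. The quantity $A_i=\frac1m\sum_{t>\epsilon m}a_{it}$ is at least $1-\epsilon$ times the average of the $a_{it}$. By convexity of $1/x$,
$$\frac1n\sum_iz_i\le\frac1{\beta'},\qquad\text{where }\ \beta'=\frac{1-\epsilon}{1+\epsilon}\,\beta=\theta-O(\epsilon).$$

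By (4) and (5), every good voter satisfies $u_i(W^*)/u_i(W)\le(1+O(\epsilon))\max\{1,z_i\}$. Every other voter has her favorite in $W$, so her quotient is at most $k=e^\ell$.

Define $\varphi(z)=z/e$ for $z\le e$, and $\varphi(z)=\ln z$ for $z\ge e$. This function is concave, increasing and at least $\ln\max\{1,z\}$. By Jensen's inequality,
$$\ln\frac{\mathrm{OPT}}{\mathrm{NSW}(W)}\le\frac1n\sum_i\varphi(z_i)+o(1)\le\varphi(1/\beta')+o(1).$$
Finally, $e^{-\varphi(1/\beta')}=g(\beta')=g(\theta)-o(1)$, because $g$ is uniformly continuous. ∎

Theorems 5 and 6 together give, as $n\to\infty$,
$$\rho(n,k)=1-\frac{n\ln n}{k}+o(1)\qquad\text{for }\ n\ln n\le k\le\frac e{e-1}\,n\ln n .$$

This formula cannot hold for all larger $k$. In contrast to the case of one employer, the ratio stays away from $1$ even with two voters.

**Theorem 7.** *For even $n$, we have $\rho(n,k)\le0.862\sqrt{k/(k-1)}$.*

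*Proof.* Divide the voters into two equal blocs. Each bloc has $k$ *unit* candidates, worth $1$ to its members and $0$ to the others. One further candidate is worth $\Lambda$ to the members of a uniformly chosen *lucky* bloc and $0$ to the others. Let $\tau$ be its arrival time.

Let $U$ be the number of hired unit candidates of the unlucky bloc. Since $\mathrm{OPT}\ge\sqrt{\Lambda(k-1)}$, the ratio is at most $\sqrt{(1+k/\Lambda)\,U/(k-1)}$.

Let $x$ and $x'$ count the unit candidates of the unlucky and the lucky bloc, respectively, who are hired before $\tau$. Until $\tau$, the history is independent of which bloc is lucky. Hence $\mathbb E[x\mid\tau]=\mathbb E[x'\mid\tau]$. We also have $U\le k-x'$ and $\mathbb E[U-x\mid\tau]\le k(1-\tau)$. Adding these bounds gives $\mathbb E[U\mid\tau]\le k(1-\tau/2)$.

By Jensen's inequality,
$$\mathbb E\sqrt{U/k}\le\int_0^1\sqrt{1-\tau/2}\;d\tau=\tfrac43\big(1-2^{-3/2}\big)<0.862 .$$
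Apply Lemma 1 and let $\Lambda\to\infty$. ∎

## 5 Concluding Discussion

The logarithmic and product forms of Nash welfare behave very differently online. The first admits a constant ratio for all $n$ and $k$. For the second, a small committee must identify candidates who complement one another, which costs a factor exponential in $n$. A large committee must secure every voter's favorite, which costs about $n\ln n$ seats. Our impossibility bounds also hold for the product without the $n$-th root, since raising a ratio to the $n$-th power cannot increase it.

Most of our hard elections use many candidates and widely spread utilities. The exponential loss, however, already occurs with approval ballots. For $k=2$ and even $n$, restrict the block in Theorem 1 to splits into halves and make every positive utility $1$. Only the special pair then has a positive product, and the same argument bounds the ratio by $4/\binom n{n/2}$. It would be interesting to know how the threshold moves when the scores come from a fixed range.

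Several gaps remain. We have not determined the limiting ratio for $\theta>1/e$. For even $n$ and $k/(n\ln n)\to\infty$, Theorems 6 and 7 place it between $e^{-1/e}\approx0.692$ and $0.862$. For $k=\kappa n$ with fixed $0<\kappa<1$, the ratio is $e^{-\Theta(n)}$, but the exact exponent is open. Finally, the Online Counting Rule enumerates exponentially many partial solutions, and we do not know whether a polynomial-time rule can match it when $k$ is part of the input.
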